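# Matching Bounds on the Error Floor of Route-and-Aggregate Decentralized Federated Learning on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Route-and-Aggregate (R&A) decentralized federated learning (D-FL), clients send their models over lossy multi-hop routes and average the segments that arrive. The known convergence bound is linear in the sum of the end-to-end packet error rates (E2E-PERs), grows with the norms of the models, and has no matching lower bound. This paper analyzes the same algorithm under a weaker heterogeneity assumption. We first prove a one-round bound for time-varying channels whose error floor, at small learning rates, is quadratic in the E2E-PER. We then determine the worst-case floor of every static routing in terms of two computable network quantities. The upper and lower bounds match within a constant factor when the clients have comparable amounts of data and take several local steps of total length comparable to the inverse smoothness constant. Minimum-PER routing turns out to be suboptimal by an unbounded factor. At high accuracy, a semidefinite program yields a routing policy within a constant factor of the best static policy, with or without bandwidth limits.

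**Index Terms:** Decentralized federated learning, packet error, routing, error floor, lower bound.

## I. Introduction

Decentralized federated learning (D-FL) trains a common model without a server. In a wireless network, a model may cross several unreliable links before it reaches a peer. The accuracy of training therefore depends on the routes.

Li, Lv, Ni, Zhao, Hossain and Poor [1] introduced R&A D-FL for this setting. Each client routes its model to its peers, and each receiver renormalizes the aggregation coefficients over the packets it decodes. Their main theorem bounds the error after one round. Its communication term is a multiple of

$$
\sum_l\|\mathbf W_l\|^2\ \sum_{n,m}(1-\varrho_{m,n})(p_m^2+p_m).\tag{1}
$$

Here $\varrho_{m,n}$ is the E2E packet success rate, $p_m$ is the data share of client $m$, and $\mathbf W_l$ stacks the $l$-th segments of the local models. Since minimum-PER routes minimize (1), those routes are recommended in [1].

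This bound does not identify the actual error. The multiplier of (1) does not vanish with the learning rate, so the resulting floor diverges as the learning rate decreases. The model norms must be assumed bounded. Moreover, routes that minimize an upper bound need not minimize the error.

This paper resolves these issues without changing the training or aggregation rules. The contributions are as follows.

- We prove a one-round bound for arbitrary time-varying E2E-PERs (Theorem 1). It contains no model norms, and its floor at small learning rates is quadratic in the E2E-PER. This order is optimal.
- We bound the worst-case floor of every static routing from above and below by the same two network quantities (Theorem 2, the main result). No symmetry, connectivity or spectral gap is assumed.
- We construct a routing policy that is optimal within a universal constant at high accuracy (Proposition 1). On a three-client network, it beats minimum-PER routing by an unbounded factor.

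Section II reviews earlier work, and Section III gives the model. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

*Notation:* A *family* $z=(z_n)$ assigns a Euclidean vector to each client. Matrices act by $(Pz)_n=\sum_mP_{nm}z_m$, and $P_n$ is row $n$ of $P$. For weights $\nu$, we write $\langle y,z\rangle_\nu=\sum_n\nu_n\langle y_n,z_n\rangle$. The identity matrix is $\mathrm{Id}$, and $C$ denotes universal positive constants.

## II. Related Works

The closest work is [1]. One-round upper bounds of the same kind are given for gossip in [2] and for routing with pruning in [3]. Other schemes for learning under packet loss are analyzed in [4], [5].

General bounds for decentralized gradient methods use the spectral gap $\gamma$. Koloskova et al. [6] allow local steps and random graphs, but need doubly stochastic mixing and a learning rate that shrinks with $\gamma$. Larsson and Michelusi [7] obtain optimal contraction factors and cover link failures when the mean mixing matrix is symmetric. Versini et al. [8] expand the stationary bias to first order in the learning rate, for a symmetric matrix. The R&A matrix is in general neither symmetric nor doubly stochastic, even in expectation.

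It is well known that row-stochastic mixing reweights the objective by a Perron vector [9]. A recent analysis under packet loss accordingly measures convergence for the reweighted objective [10]. Our first network quantity extends this bias to positive learning rates.

Vogels et al. [11] showed that the spectral gap can predict performance poorly. Performance estimation [12] computes finite-horizon worst cases numerically for a given deterministic matrix. Sharp bias constants for local updates with a server appear in [13]. We know of no earlier matching bounds on the floor that hold for each random, possibly nonreversible, R&A network.

Designing mixing weights by semidefinite programming is classical [14], and it is combined with overlay routing in [15]. Here the design objective is shown to be equivalent to the worst-case error itself. Our proofs also use the standard potential argument for gradient descent, smoothness inequalities from [16], the inexact-gradient argument of [17], and backward iteration of random contractions [18].

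## III. System Model and Assumptions

We use the model of [1], with clients $\mathcal V=\{1,\dots,N\}$ and data shares $p_n>0$ that sum to one.

### A. Channel Model

Models lie in $\mathbb R^M$ and are cut into segments, one per packet. Let $e^t_{m,n,l}$ indicate that segment $l$ from client $m$ reaches client $n$ in round $t$. Then $\Pr(e^t_{m,n,l}=1)=\varrho^t_{m,n}$, and $e^t_{n,n,l}=1$. Different rounds are independent, and the law of $(e^t_{m,n,l})_m$ does not depend on $l$.

The routing is called *static* if the rounds are identically distributed and, for each $n$ and $l$, the indicators are independent across senders $m$. This independence is also used in [1, Lemma 3].

### B. D-FL Model

The goal is the minimizer $\mathbf w^*$ of $F=\sum_np_nF_n$. Starting from deterministic models $\mathbf w_n^0$, round $t$ proceeds as follows.

*1) Local Model Training:* Client $n$ computes $\boldsymbol\omega_n^t=T_n(\mathbf w_n^{t-1})$, where $T_n$ performs $I$ gradient steps on $F_n$ with learning rate $\eta$.

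*2) Model Delivery and Aggregation:* The models are routed, and client $n$ forms

$$
\mathbf w_n^t(l)=\sum_m\frac{p_me^t_{m,n,l}}{\sum_kp_ke^t_{k,n,l}}\,\boldsymbol\omega_m^t(l).\tag{2}
$$

Let $W=(W_{nm})$ be the random coefficient matrix in (2) for one segment, and let $P=\mathbb EW$. The analysis of [1] concerns the virtual model $\bar{\boldsymbol\omega}^t=\sum_np_n\boldsymbol\omega_n^t$.

**Assumption 1.**

1. Each $F_n$ is $L$-smooth and $\mu$-strongly convex.
2. The learning rate satisfies $0<\eta\le1/(2L)$.
3. $\|\nabla F_n(\mathbf w^*)\|\le\sigma_n$. We set $\sigma=\max_n\sigma_n>0$ and $\bar\sigma^2=\sum_np_n\sigma_n^2$.

In [1], the bound $\|\nabla F_n-\nabla F\|\le\sigma_n$ is required at every point. We require it only at $\mathbf w^*$.

## IV. Convergence Analysis of R&A D-FL

Define

$$
\alpha=\eta\mu I,\qquad \bar\alpha=\frac{\alpha}{1+\alpha},\qquad q=(1-\eta\mu)^I,\qquad \beta=\frac{p_{\max}}{p_{\min}},
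$$

$$
\zeta=\min\{1,\eta L(I-1)\},\qquad \Lambda=1+\ln\max\{1,\eta LI\}.
$$

In the lemmas and proofs, we translate and rescale so that $\mathbf w^*=0$ and $\sigma=\mu$. The family $b_n=-\nabla F_n(0)/\mu$ then belongs to

$$
\mathcal B=\Big\{b:\ \max_n\|b_n\|\le1,\ \sum_np_nb_n=0\Big\}.
$$

The first lemma describes local training.

**Lemma 1.** *Let $y=T_n(x)$. Put $s=\bar\alpha$ if $\zeta=1$, and $s=\alpha$ otherwise. Then $s^2\le\frac52\alpha\bar\alpha$, and*

$$
\|y-sb_n\|^2\le\frac{\|x\|^2}{1+\alpha}+\zeta s^2\|b_n\|^2,\tag{3}
$$

$$
(1+\alpha)\|y\|^2+\frac{\|y-x\|^2}{4\Lambda}\le\|x\|^2+2\alpha\langle b_n,y\rangle+\frac{\alpha^2}{2}.\tag{4}
$$

*Proof.* See Appendix A.

The second lemma describes aggregation. For a deterministic family $u$, let

$$
\mathcal D_n(u)=\frac12\sum_{m,k}\mathbb E[W_{nm}W_{nk}]\,\|u_m-u_k\|^2 .
$$

**Lemma 2.** *Let $y$ be a square-integrable family independent of the current packet errors, and let $x$ be its aggregate under (2). Then $\mathbb Ex=P\,\mathbb Ey$, and*

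$$
\mathbb E\|x_n\|^2\le\sum_mP_{nm}\mathbb E\|y_m\|^2-\mathcal D_n(\mathbb Ey),\tag{5}
$$

$$
\mathbb E\|W_n-p\|_1=2\sum_mp_m(1-\varrho_{m,n}).\tag{6}
$$

*Under static routing, we also have*

$$
\sum_mP_{nm}\|u_m-(Pu)_n\|^2\le4\beta\,\mathcal D_n(u).\tag{7}
$$

*Proof.* See Appendix B.

These lemmas give a replacement for [1, Theorems 1 and 2]. Let

$$
V_t=\max_n\mathbb E\|\mathbf w_n^t-\mathbf w^*\|^2,\qquad \epsilon_t=\max_n\sum_mp_m(1-\varrho^t_{m,n}).
$$

**Theorem 1.** *Under Assumption 1, for arbitrary time-varying routes and channels,*

$$
V_t\le\Big(1-\frac{\bar\alpha}{2}\Big)V_{t-1}+\frac{5\bar\alpha}{2\mu^2}\Big[(8\epsilon_t^2+7\alpha\epsilon_t)\sigma^2+\alpha\zeta\bar\sigma^2\Big],\tag{8}
$$

*and $\mathbb E\|\bar{\boldsymbol\omega}^t-\mathbf w^*\|^2\le V_{t-1}+\frac52\alpha\zeta\bar\sigma^2/\mu^2$. If $\epsilon_t\le\epsilon$ for all $t$, then*

$$
\limsup_{t\to\infty}V_t\le\frac5{\mu^2}\Big[(8\epsilon^2+7\alpha\epsilon)\sigma^2+\alpha\zeta\bar\sigma^2\Big].\tag{9}
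$$

*Proof.* See Appendix C.

Compared with (1), the sum over receivers becomes a maximum, and the model norms disappear. As $\eta\to0$, the floor (9) tends to $40\epsilon^2\sigma^2/\mu^2$ instead of diverging. Section V shows that the order $\epsilon^2$ is attained. The bound also covers every client's own model and allows correlated errors across senders.

A single PER statistic cannot describe every network. We therefore turn to static routing and determine the floor of each network. Let $r_t=\max_n(\mathbb E\|\boldsymbol\omega_n^t-\mathbf w^*\|^2)^{1/2}$.

**Lemma 3.** *Under static routing, the recursion has a stationary solution. Its worst-client root-mean-square error $r$ satisfies $r\le1$ and*

$$
|r_t-r|\le q^{t-1}(r_1+r).
$$

*The stationary root-mean-square error $\bar r$ of the virtual model is at most $r$. If $\epsilon_t\le1/16$, then also $r\le2\bar r+2\alpha$.*

*Proof.* See Appendix B.

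The floor is thus approached at the rate of centralized gradient descent. Define the *worst-case floor*

$$
\mathcal R=\frac\mu\sigma\,\sup\ \lim_{t\to\infty}r_t ,
$$

where the supremum is over all losses satisfying Assumption 1 with the given $L$, $\mu$ and $\sigma$.

Two network quantities govern $\mathcal R$. The first is the *bias*

$$
B=\frac12\max_n\|\Pi_n-p\|_1,\qquad \Pi=\alpha\big((1+\alpha)\mathrm{Id}-P\big)^{-1}.\tag{10}
$$

The matrix $\Pi$ is stochastic. Its row $\Pi_n$, a personalized PageRank vector, describes whose data reach client $n$ within about $1/\alpha$ rounds.

For the second quantity, fix any stationary distribution $\pi$ of $P$, and let

$$
\mathcal E(z)=\sum_{n,m}\pi_nP_{nm}\|z_n-z_m\|^2,\qquad \operatorname{dev}(z)=\max_{b\in\mathcal B}\langle b,z\rangle_p .
$$

The *fragmentation* is

$$
\Phi=\max\big\{\operatorname{dev}(z):\ \max_n\|z_n\|\le1,\ \mathcal E(z)\le\alpha\big\}.\tag{11}
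$$

It is the largest spread of a bounded family that changes little along the routes. Problem (11) is a semidefinite program in the Gram matrix of $(b,z)$. The vectors may have any dimension, and projecting onto the span of the $b_n$ shows that $\mathbb R^N$ suffices.

**Theorem 2.** *For every static routing with $p_{\max}\le1/2$,*

$$
B\ \le\ \mathcal R\ \le\ 4B+8\sqrt{\max\{\beta,\Lambda\}}\;\Phi.\tag{12}
$$

*If, in addition, $I\ge2$, $\eta LI\ge1/2$ and $M>N$, then*

$$
\mathcal R\ \ge\ (B+\Phi)/C .\tag{13}
$$

*Both lower bounds are attained by quadratic losses.*

*Proof.* See Appendices D and E.

Under the conditions of (13), with $\beta$ and $\eta LI$ bounded, the worst-case mean-square floor is therefore

$$
\Theta\Big(\frac{\sigma^2}{\mu^2}(B+\Phi)^2\Big),
$$

uniformly in the number of clients, the topology, the E2E-PERs, the packet length and the condition number. For longer local training, (12) and (13) differ by a factor $O(\sqrt\Lambda)$.

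The upper bound also holds for the virtual model studied in [1]. Appendix D shows that $\Phi\ge\frac14\min\{1,\sqrt\alpha\}$. By Lemma 3, the lower bound (13) then holds for the virtual model too, provided $\epsilon_t\le1/16$ and $\alpha$ is below a universal constant.

Because Theorem 2 is two-sided, it can be used to optimize the routes. A *static policy* assigns each packet independently to a random route, or withholds it. Each link may have a budget on the expected number of packets assigned to it, counting both directions together.

Let $\mathcal K$ be the set of achievable matrices $(\varrho_{m,n})_{m\ne n}$. It is compact and convex, and it is closed under lowering entries. Links are reciprocal, as in [1], so it is also closed under transposition. Without budgets, $\mathcal K$ is the box between zero and the success rates of the minimum-PER routes.

Put $\kappa_{mn}=p_mp_n/(p_m+p_n)$ and

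$$
\mathcal C=\Big\{c\in\mathcal K:\ c_{mn}=c_{nm},\ \sum_{m\ne n}\kappa_{mn}c_{mn}\le p_n\ \ \forall n\Big\},\qquad
\mathcal E_c(z)=\sum_n\sum_{m\ne n}\kappa_{mn}c_{mn}\|z_m-z_n\|^2 .
$$

Let $\tau(c)$ be the least $\tau$ such that $\operatorname{dev}(z)^2\le\tau\mathcal E_c(z)$ for all $z$. Let $\tau^*=\min_{c\in\mathcal C}\tau(c)$, which is finite for a connected network with positive budgets.

**Proposition 1.** *Let $p_{\max}\le1/2$.*

1. *Each $c\in\mathcal C$ yields a static policy, independent of $\eta$, $I$ and the losses, with $p_nP_{nm}=\kappa_{mn}c_{mn}/8$ for $m\ne n$ and*
$$
\mathcal R\le23\sqrt{\alpha\tau(c)}+64\,\alpha\tau(c)/p_{\min}.
$$
2. *Under the conditions of (13), every static policy has $\mathcal R\ge\min\{p_{\min},\sqrt{\alpha\tau^*}\}/C$.*
3. *A minimizer of $\tau$ is found by a semidefinite program. Its size is polynomial in $N$ and, if there are budgets, in the numbers of links and candidate routes.*

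*Hence, under the conditions of (13) and for $\alpha\tau^*\le p_{\min}^2$, the least floor over all static policies is $\Theta(\sqrt{\alpha\tau^*})$, and this program attains it. The constants are universal.*

*Proof.* See Appendix F.

## V. Examples

### A. Minimum-PER Routing

Place three clients with equal data shares on a line, and let both links have packet success rate $\rho\in(0,1)$. Minimum-PER routing gives success rate $\rho$ between neighbors and $\rho^2$ between the ends. For distinct $m,n,k$, (2) gives $P_{nm}=\varrho_{m,n}(3-\varrho_{k,n})/6$. Hence

$$
\pi\propto(3-\rho,\ 3-\rho^2,\ 3-\rho).
$$

Since $\pi=\pi\Pi$, for every learning rate we have

$$
\mathcal R\ge B\ge\pi_2-\frac13=\frac{2\rho(1-\rho)}{3(9-2\rho-\rho^2)} .
$$

The policy of Proposition 1 has $\mathcal R=O_\rho(\sqrt\alpha)$ on the same network and sends fewer packets. The ratio of the two floors is unbounded as $\eta\to0$.

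For $\rho\ge1/2$, we have $\epsilon_t\le1-\rho$ and so $\mathcal R\ge\epsilon_t/27$. The term $\epsilon^2$ in (9) is therefore necessary. The losses behind these lower bounds have equal Hessians, so they also satisfy the assumptions of [1].

### B. Networks With the Same Spectral Gap

Let $N$ be even, $p_n=1/N$ and $\alpha\le N^{-2}$, and assume the conditions of (13). Split the clients into two nonempty groups. Put $c_{mn}=1/N$ within groups and $c_{mn}=1/N^2$ across them. The policy of Proposition 1 has the symmetric mean matrix $P_{nm}=c_{mn}/16$ for $m\ne n$. Its spectral gap is $1/(16N)$ for every split.

If the groups are equal, the family equal to $\pm\sqrt{\alpha N}$ on the two groups is feasible in (11). Thus $\mathcal R^2\ge\alpha N/C$.

If one group is $\{1\}$, let $\bar z$ be the mean of $z_2,\dots,z_N$. Then

$$
\operatorname{dev}(z)^2\le\frac{2}{N^2}\Big(\|z_1-\bar z\|^2+(N-1)\sum_{n\ge2}\|z_n-\bar z\|^2\Big)\le4\mathcal E_c(z),
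$$

so $\mathcal R^2\le C\alpha$. Any mean-square bound that sees the network only through its size and spectral gap must therefore lose a factor of order $N$ on the second network.

## VI. Conclusion

We have sharpened the one-round bound of R&A D-FL, characterized its worst-case floor on every static network, and derived a routing policy that is optimal within a constant at high accuracy.

The characterization has limits. The lower bound in terms of $\Phi$ does not cover $I=1$ or $\eta LI<1/2$. Its losses have unequal Hessians, so they satisfy Assumption 1 but not the stronger divergence condition of [1]. We do not know whether the factor $\sqrt{\max\{\beta,\Lambda\}}$ in (12) is necessary, and we have not optimized the constants.

## Appendix

### A. Proof of Lemma 1

If $\zeta<1$, then $\alpha\le\eta LI<3/2$. The bound on $s^2$ follows in both cases.

Let $x_0=x,\dots,x_I=y$ be the gradient iterates. Put $g=\nabla F_n(0)=-\mu b_n$, $d_i=x_i-x_{i-1}$ and $\delta_i=d_i+\eta g$. Smoothness and convexity [16, Theorem 2.1.5] give

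$$
F_n(x_i)\le F_n(x_{i-1})+\langle\nabla F_n(x_{i-1}),d_i\rangle+\tfrac L2\|d_i\|^2,
$$

$$
F_n(0)\ge F_n(x_{i-1})-\langle\nabla F_n(x_{i-1}),x_{i-1}\rangle+\tfrac1{2L}\|\nabla F_n(x_{i-1})-g\|^2 .
$$

Subtracting and using $\eta L\le1/2$, we obtain

$$
2\eta\big(F_n(x_i)-F_n(0)\big)\le\|x_{i-1}\|^2-\|x_i\|^2-\frac{\|d_i\|^2}2-\frac{\|\delta_i\|^2}{\eta L}.\tag{14}
$$

The first inequality also gives $2\eta(F_n(x_{i-1})-F_n(x_i))\ge\|d_i\|^2/2$. Moreover,

$$
\sum_{i=1}^IF_n(x_i)=IF_n(y)+\sum_{i=1}^I(i-1)\big(F_n(x_{i-1})-F_n(x_i)\big).
$$

Summing (14) and using $F_n(y)-F_n(0)\ge\langle g,y\rangle+\frac\mu2\|y\|^2$ therefore yields

$$
(1+\alpha)\|y\|^2+D\le\|x\|^2+2\alpha\langle b_n,y\rangle,\qquad D=\sum_{i=1}^I\Big(\frac i2\|d_i\|^2+\frac{\|\delta_i\|^2}{\eta L}\Big).\tag{15}
$$

Let $k=\min\{I,\lceil1/(\eta L)\rceil\}$. Since $y-x+k\eta g=\sum_{i\le k}\delta_i+\sum_{i>k}d_i$, the Cauchy–Schwarz inequality gives

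$$
\|y-x+k\eta g\|^2\le\Big(k\eta L+\sum_{i=k+1}^I\frac2i\Big)D\le2\Lambda D .
$$

As $\|k\eta g\|\le\alpha$, we get $\|y-x\|^2\le4\Lambda D+2\alpha^2$. With (15), this proves (4).

For $\zeta=1$, (3) follows by completing the square in (15). For $\zeta<1$, let $f=F_n-F_n(0)-\langle g,\cdot\rangle$ and $v_i=x_i+i\eta g$. Then $v_i-v_{i-1}=\delta_i=-\eta\nabla f(x_{i-1})$ and $v_I=y-\alpha b_n$. Strong convexity, smoothness and $f(x_{i-1})\le\langle\nabla f(x_{i-1}),x_{i-1}\rangle$ give

$$
\tfrac\mu2\|v_i\|^2\le f(v_i)\le\langle\nabla f(x_{i-1}),v_i\rangle+\tfrac L2\|\delta_i+(i-1)\eta g\|^2 .
$$

Multiplying by $2\eta$ and using $2\eta L\le1$, we find

$$
(1+\eta\mu)\|v_i\|^2\le\|v_{i-1}\|^2+2\eta^3L(i-1)^2\|g\|^2 .
$$

Now (3) follows from $(1+\eta\mu)^I\ge1+\alpha$ and $\sum_{i\le I}(i-1)^2\le(I-1)I^2/3$. ∎

### B. Proofs of Lemmas 2 and 3

*Lemma 2.* The formula for $\mathbb Ex$ follows from independence. For each segment and its coefficient matrix,

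$$
\|x_n(l)\|^2=\sum_mW_{nm}\|y_m(l)\|^2-\frac12\sum_{m,k}W_{nm}W_{nk}\|y_m(l)-y_k(l)\|^2 .
$$

Taking expectations, summing over $l$ and applying Jensen's inequality proves (5).

Every received segment has coefficient $W_{nm}\ge p_m$. Hence $\|W_n-p\|_1$ is twice the total data share of the lost packets, which proves (6).

For (7), fix $m\ne k$ and let $X=(p_m+p_k+\sum_{j\ne m,k}p_je_{j,n})^{-1}$. Then $W_{nm}\le e_{m,n}(p_m+p_k)X$, and likewise for $k$. Independence and Jensen's inequality give

$$
P_{nm}P_{nk}\le\varrho_{m,n}\varrho_{k,n}(p_m+p_k)^2\,\mathbb EX^2=\frac{(p_m+p_k)^2}{p_mp_k}\,\mathbb E[W_{nm}W_{nk}]\le4\beta\,\mathbb E[W_{nm}W_{nk}].
$$

The left side of (7) equals $\frac12\sum_{m,k}P_{nm}P_{nk}\|u_m-u_k\|^2$, so (7) follows. ∎

*Lemma 3.* A gradient step is $(1-\eta\mu)$-Lipschitz and moves the origin by at most $\eta\mu$. Hence $T_n$ is $q$-Lipschitz, and

$$
\|T_n(x)\|\le q\|x\|+1-q.\tag{16}
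$$

By (5), two runs with the same packet errors contract by $q$ per round in the norm $\max_n(\mathbb E\|\cdot_n\|^2)^{1/2}$. Extend the errors to negative times, and start a run from zero at time $-k$. As $k\to\infty$, these runs converge to a stationary solution that depends only on past errors. Contraction gives the bound on $|r_t-r|$, and (16) gives $r\le1$.

Let $y$ be the stationary trained models, $\bar y=\sum_np_ny_n$, and $x$ the aggregate of $y$. Convexity gives $\bar r\le r$. By the Cauchy–Schwarz inequality,

$$
\|x_n(l)-\bar y(l)\|^2\le\|W_n-p\|_1\sum_m|W_{nm}-p_m|\,\|y_m(l)\|^2 .
$$

Thus $\mathbb E\|x_n-\bar y\|^2\le r^2\,\mathbb E\|W_n-p\|_1^2\le4\epsilon_tr^2$. By (16) and $1-q\le\alpha$, we get $r\le\bar r+2\sqrt{\epsilon_t}\,r+\alpha$. This proves the last claim. ∎

### C. Proof of Theorem 1

Let $v_m=\boldsymbol\omega_m^t-sb_m$ and $V'=V_{t-1}/(1+\alpha)$. By (3),

$$
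\mathbb E\|v_m\|^2\le V'+\zeta s^2\|b_m\|^2,\qquad \|\mathbb Ev_m\|\le\sqrt{V'}+s .
$$

The bound for $\bar{\boldsymbol\omega}^t=\sum_mp_mv_m$ follows by convexity.

The model $\mathbf w_n^t$ is the aggregate of $v$ plus $s$ times the aggregate of $b$. Since $\sum_mp_mb_m=0$, we have $\|(Wb)_n\|\le\min\{1,\|W_n-p\|_1\}$. Expand $\mathbb E\|\mathbf w_n^t\|^2$ segment by segment. All segments have the same coefficient law, so (5) and (6) bound the three terms as follows.

- The square of the first part contributes at most $V'+\zeta s^2(\bar\sigma^2/\mu^2+\epsilon_t)$.
- The cross term is $2s\,\mathbb E\langle(W\mathbb Ev)_n,(Wb)_n\rangle\le4s\epsilon_t(\sqrt{V'}+s)$.
- The square of the second part contributes $s^2\mathbb E\|(Wb)_n\|^2\le2s^2\epsilon_t$.

Since $4s\epsilon_t\sqrt{V'}\le\alpha V'/2+8s^2\epsilon_t^2/\alpha$, we obtain

$$
V_t\le\Big(1+\frac\alpha2\Big)V'+\frac{s^2}{\alpha}\Big(8\epsilon_t^2+7\alpha\epsilon_t+\alpha\zeta\frac{\bar\sigma^2}{\mu^2}\Big).
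$$

This is (8), because $s^2/\alpha\le\frac52\bar\alpha$. Iterating gives (9). ∎

### D. Proof of the Upper Bound in Theorem 2

Let $\mathbf e_n$ be the coordinate vectors of $\mathbb R^N$, and put

$$
b_n^\circ=(\mathbf e_n-p)/\sqrt2 .
$$

Then $b^\circ\in\mathcal B$, $\mathcal E(b^\circ)\le1$, and $\langle b^\circ,b^\circ\rangle_p=(1-\|p\|^2)/2\ge1/4$. Scaling $b^\circ$ in (11) gives

$$
\min\{1,\sqrt\alpha\}\le4\Phi.\tag{17}
$$

Define $\Delta_n(u)=\mathcal D_n(u)+\|u_n-(Pu)_n\|^2/(4\Lambda)$. Let $\Gamma\ge1$ be any constant such that

$$
\mathcal E(u)\le\Gamma\sum_n\pi_n\Delta_n(u)\quad\text{for all }u.\tag{18}
$$

We have $\sum_mP_{nm}\|u_m-u_n\|^2=\sum_mP_{nm}\|u_m-(Pu)_n\|^2+\|u_n-(Pu)_n\|^2$. By (7), the value $\Gamma=4\max\{\beta,\Lambda\}$ is therefore admissible.

Let $y$ be the stationary trained models. Put $u=\mathbb Ey$, $\phi_n=\mathbb E\|y_n\|^2$ and $f_n=\langle b_n,u_n\rangle$, so that $\|u_n\|\le r$ and $|f_n|\le r$. Take expectations in (4), and use (5), stationarity and Jensen's inequality. This gives the entrywise inequality

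$$
\big((1+\alpha)\mathrm{Id}-P\big)\phi+\Delta(u)\le\alpha\,(2f+\alpha/2).\tag{19}
$$

Set $S=2\operatorname{dev}(u)+4Br+\alpha/2$. By (10), every entry of $\Pi(2f+\alpha/2)$ is at most $S$. Since $\pi=\pi\Pi$, also $\sum_n\pi_n(2f_n+\alpha/2)\le S$.

Multiplying (19) by the nonnegative matrix $\Pi/\alpha$ gives $r^2\le S$. Averaging (19) with weights $\pi$ and using (18) gives $\mathcal E(u)\le\Gamma\alpha S$. Hence $u/\sqrt{\Gamma S}$ is feasible in (11), so $\operatorname{dev}(u)\le\Phi\sqrt{\Gamma S}$. It follows that

$$
S\le(2\sqrt\Gamma\,\Phi+4B)\sqrt S+\alpha/2 .
$$

Thus $r\le\sqrt S\le4B+2\sqrt\Gamma\,\Phi+\sqrt\alpha$. Combining this with $r\le1$ and (17) yields

$$
\mathcal R\le4B+(2\sqrt\Gamma+4)\Phi,\tag{20}
$$

which proves the upper bound. ∎

### E. Proof of the Lower Bounds in Theorem 2

For quadratic losses, the maps $T_n$ are affine. The stationary mean $u$ is then the unique solution of $u_n=T_n((Pu)_n)$, and $\mathcal R\ge\max_n\|u_n\|$.

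*1) The bias.* For $A\subseteq\mathcal V$, let $b_n=\mathbb 1\{n\in A\}-p(A)$, placed along one axis. Take $F_n(w)=\frac\mu2\|w-b_n\|^2$. Then $u=\Pi'b$, where $\Pi'$ is (10) with $\alpha$ replaced by $\alpha'=1/q-1\ge\alpha$. Maximizing over $A$ gives $\frac12\|\Pi'_n-p\|_1\le\mathcal R$ for all $n$. The resolvent identity

$$
\Pi=\frac\alpha{\alpha'}\Pi'+\Big(1-\frac\alpha{\alpha'}\Big)\Pi\,\Pi'
$$

shows that each row of $\Pi$ is a convex combination of rows of $\Pi'$. Hence $B\le\mathcal R$.

Let $\mathbf 1p$ be the matrix whose rows all equal $p$. A diagonal entry of the identity $((1+\alpha)\mathrm{Id}-P)(\Pi-\mathbf 1p)=\alpha(\mathrm{Id}-\mathbf 1p)$ gives

$$
\alpha/2\le(2+\alpha)B .
$$

If $\alpha\ge1/8$, then $B\ge1/34$, and (13) follows from $\Phi\le1$. From now on, assume $\alpha<1/8$. Then $\alpha\le5\mathcal R$.

*2) Losses whose training maps contain a reflection.* Let $\lambda=1/(2\eta I)\in[4\mu,L]$. Given $b\in\mathcal B$ and symmetric orthogonal matrices $U_n$, take

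$$
F_n(w)=\frac12\langle w,H_nw\rangle-\mu\langle b_n,w\rangle,\qquad H_n=\frac{\lambda+\mu}2\,\mathrm{Id}-\frac{\lambda-\mu}2\,U_n .
$$

The eigenvalues of $H_n$ lie in $\{\mu,\lambda\}$, and Assumption 1 holds with $\mathbf w^*=0$.

Put $a=(1-\eta\lambda)^I\in[\frac12,e^{-1/2}]$ and $\gamma_x=\eta\mu\sum_{i=0}^{I-1}(1-\eta x)^i$. Define

$$
\chi=\frac{q+a}2,\qquad\theta=\frac{q-a}2,\qquad\psi=\frac{\gamma_\mu+\gamma_\lambda}2,\qquad\xi=\frac{\gamma_\mu-\gamma_\lambda}{q-a}.
$$

Checking the two eigenspaces of $U_n$ gives

$$
T_n(x)=\chi x+\psi b_n+\theta\,U_n(x+\xi b_n).\tag{21}
$$

The coefficients satisfy

$$
\chi\le\tfrac56,\qquad\theta>0,\qquad\chi+\theta=q,\qquad\alpha/4\le\xi\le\alpha,\qquad\chi\xi\le\psi\le\alpha.\tag{22}
$$

To bound $\xi$, apply Cauchy's mean value theorem. For each $i<I$, there is $x\in(1-\eta\lambda,1-\eta\mu)$ with

$$
\frac{(1-\eta\mu)^i-(1-\eta\lambda)^i}{q-a}=\frac iI\,x^{i-I}\in\Big[\frac iI,\frac{2i}I\Big].
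$$

Summing over $i$ and using $I\ge2$ gives the bounds on $\xi$. Also, $\psi-\chi\xi=(q\gamma_\lambda-a\gamma_\mu)/(q-a)\ge0$, because $\gamma_\lambda/a\ge\gamma_\mu/q$ term by term. The other claims in (22) are immediate.

*3) Choice of the reflections.* Let $b\in\mathcal B$, and let $z$ be feasible in (11), both with values in $\mathbb R^N$. Append a zero coordinate to each $b_n$, and define the unit vectors

$$
\hat z_n=\Big(z_n/2,\ \sqrt{1-\|z_n\|^2/4}\Big)\in\mathbb R^{N+1}\subseteq\mathbb R^M .
$$

The last coordinate is $1/\sqrt{12}$-Lipschitz on the unit ball, so $\mathcal E(\hat z)\le\alpha/3$.

Consider the equations

$$
u_n=\chi(Pu)_n+\psi b_n+\theta\,\|(Pu)_n+\xi b_n\|\,\hat z_n .\tag{23}
$$

The right side is a $q$-contraction in the norm $\max_n\|u_n\|$, so a solution exists. Put $v=Pu+\xi b$ and $\ell_n=\|v_n\|$. Choose $U_n$ to be a Householder reflection, or the identity, such that $U_nv_n=\ell_n\hat z_n$. By (21), $u$ is the stationary mean for these losses. Therefore

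$$
\ell_{\max}\le\mathcal R+\xi\le6\mathcal R.\tag{24}
$$

*4) The stationary mean is large.* Write $\ell\hat z$ for the family $(\ell_n\hat z_n)$. Inverting $\mathrm{Id}-\chi P$ in (23) gives

$$
v=h+\theta\sum_{k\ge1}\chi^{k-1}P^k(\ell\hat z),\qquad h=\xi b+\psi\sum_{k\ge1}\chi^{k-1}P^kb.\tag{25}
$$

The family $h$ does not depend on $z$.

Let $(X_k)$ be the Markov chain with transition matrix $P$, started from $\pi$. Minkowski's inequality gives

$$
\mathbb E\|y_{X_0}-y_{X_k}\|^2\le k^2\mathcal E(y)\quad\text{for every family }y.\tag{26}
$$

With $\bar\ell=\sum_n\pi_n\ell_n$, it follows that

$$
\langle\hat z,P^k(\ell\hat z)\rangle_\pi=\mathbb E\Big[\ell_{X_k}\Big(1-\tfrac12\|\hat z_{X_0}-\hat z_{X_k}\|^2\Big)\Big]\ge\bar\ell-\frac{k^2\alpha}6\,\ell_{\max}.
$$

Pair (25) with $\hat z$, and use $\langle\hat z,v\rangle_\pi\le\bar\ell$ and (22). This gives

$$
\frac12\langle z,h\rangle_\pi\le\frac{1-q}{1-\chi}\,\bar\ell+\frac{\alpha\theta(1+\chi)}{6(1-\chi)^3}\,\ell_{\max}\le18\,\alpha\,\ell_{\max}.
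$$

By (24), for every $b\in\mathcal B$ and every feasible $z$,

$$
\langle z,h\rangle_\pi\le216\,\alpha\,\mathcal R.\tag{27}
$$

*5) Two applications of (27).* First take $b=b^\circ$. By (25),

$$
h-\chi Ph=\xi b^\circ+(\psi-\chi\xi)Pb^\circ .
$$

A client always has its own model, so $P_{nn}\ge p_n$. At client $n$, the $n$-th coordinate of the right side is thus at least $\xi(1-p_n)/\sqrt2\ge\alpha/12$. Since $\pi P=\pi$, we get $\sum_n\pi_n\|h_n\|\ge\alpha/24$.

The family $z_n=\frac12\sqrt\alpha\,h_n/\|h_n\|$, with $z_n=0$ where $h_n=0$, is feasible. It satisfies $\langle z,h\rangle_\pi\ge\alpha^{3/2}/48$. Hence (27) gives

$$
\sqrt\alpha\le C\mathcal R.\tag{28}
$$

Next take $(b,z)$ attaining $\Phi$. By (26) and $\|\pi-p\|_1\le2B$,

$$
\langle z,P^kb\rangle_\pi=\mathbb E\langle z_{X_0},b_{X_k}\rangle\ge\Phi-2B-k\sqrt\alpha .
$$

By (22), the coefficients of $P^kb$ in $h$ are nonnegative, their sum lies in $[\alpha/4,7\alpha]$, and their sum weighted by $k$ is at most $36\alpha$. Thus (27) gives

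$$
\Phi/4\le216\,\mathcal R+14B+36\sqrt\alpha .
$$

Together with $B\le\mathcal R$ and (28), this proves (13). ∎

### F. Proof of Proposition 1

We use two facts. First, if $\sum_mp_mz_m=0$, then

$$
p_n\|z_n\|\le\operatorname{dev}(z).\tag{29}
$$

For $z_n\ne0$, this follows by taking $b_m=(\mathbb 1\{m=n\}-p_n)z_n/\|z_n\|$. Second, for $m\ne n$, (2) gives

$$
p_nP_{nm}=\kappa_{mn}\varrho_{m,n}G_{mn},\qquad G_{mn}=\mathbb E\,\frac{p_m+p_n}{p_m+p_n+\sum_{k\ne m,n}p_ke_{k,n}}\le1.\tag{30}
$$

*1) The policy.* We seek $\varrho_{m,n}=x_{mn}c_{mn}$ with $x_{mn}\in[0,1/4]$. Any such matrix belongs to $\mathcal K$.

Changing $e_{k,n}$ changes the ratio in (30) by at most $p_k/(p_k+p_n)=\kappa_{kn}/p_n$. The constraint defining $\mathcal C$ therefore makes $G$ a 1-Lipschitz function of $x$ in the maximum norm. Since $G=1$ at $x=0$, we have $G_{mn}\ge3/4$.

The map $x_{mn}\mapsto1/(8G_{mn}(x))$ thus sends the box into itself and has Lipschitz constant at most $2/9$. At its fixed point, $p_nP_{nm}=\kappa_{mn}c_{mn}/8$. These flows are symmetric, so we may take $\pi=p$, and then $\mathcal E=\mathcal E_c/8$.

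Jensen's inequality gives

$$
\mathbb E[W_{nn}W_{nm}]\ge P_{nm}G_{mn}\frac{p_n}{p_m+p_n}.
$$

Pairing the terms $(n,m)$ and $(m,n)$ yields $\sum_np_n\mathcal D_n\ge\frac38\mathcal E$. Hence (18) holds with $\Gamma=4$, and (20) gives $\mathcal R\le4B+8\Phi$. By the definition of $\tau$, we have $\Phi\le\sqrt{8\alpha\tau(c)}$.

To bound $B$, take $b_n=\mathbb 1\{n\in A\}-p(A)$ and $u=\Pi b$. Then $\sum_np_nu_n=0$ and $\alpha u+u-Pu=\alpha b$. Pairing with $u$ gives $\mathcal E(u)\le2\alpha\operatorname{dev}(u)$. Since $\operatorname{dev}(u)^2\le8\tau(c)\mathcal E(u)$, we get $\operatorname{dev}(u)\le16\alpha\tau(c)$. By (29), $B\le16\alpha\tau(c)/p_{\min}$. This proves the first claim.

*2) The converse.* Consider any static policy. By (13), we may assume $B+\Phi<p_{\min}$. Then $\pi_n\le p_n+B\le2p_n$. Set

$$
c_{mn}=\frac{\pi_nP_{nm}+\pi_mP_{mn}}{4\kappa_{mn}}.
$$

By (30), $c_{mn}\le(\varrho_{m,n}+\varrho_{n,m})/2$, so $c\in\mathcal K$. Stationarity gives $\sum_{m\ne n}\kappa_{mn}c_{mn}\le\pi_n/2\le p_n$. Hence $c\in\mathcal C$, and $\mathcal E_c=\mathcal E/2$.

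Let $\mathcal E(z)\le\alpha$, and translate $z$ so that $\sum_np_nz_n=0$. If $\max_n\|z_n\|>1$, scaling this maximum down to one and applying (29) would give $\Phi\ge p_{\min}$. So $z$ is feasible in (11), and $\operatorname{dev}(z)\le\Phi$. By homogeneity, $\tau^*\le\tau(c)\le2\Phi^2/\alpha$. The second claim now follows from (13).

*3) The program.* We have

$$
\tau(c)=\sup_{b\in\mathcal B,\ z}\big\{2\langle b,z\rangle_p-\mathcal E_c(z)\big\}.
$$

After eliminating the constraint $\sum_np_nb_n=0$, this is a strictly feasible semidefinite program in the Gram matrix of $(b,z)$. By duality, $\tau^*$ is the minimum of $\sum_n\nu_n$ over $\nu\ge0$ and $c\in\mathcal C$ such that

$$
\sum_n\nu_nb_n^2-2\sum_np_nb_nz_n+\mathcal E_c(z)\ge0\quad\text{for all }b,z\in\mathbb R^N\text{ with }\sum_np_nb_n=0 .
$$

This is one linear matrix inequality of order $2N-1$ in $(\nu,c)$. Membership in $\mathcal C$ is expressed by linear constraints on $c$ and, if there are budgets, on the route probabilities. ∎
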